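# An exact expansion of the minimax family-wise separation rate for localising a bounded jump in a Poisson process with a known baseline intensity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper is about locating a single jump in the intensity of a Poisson process when the intensity before the jump is known. Fromont, Grela and Le Guével [Fromont et al., n.d.] cast this question as a multiple testing problem and found its minimax rate up to a multiplicative constant. For a bounded jump of unknown height, we determine the normalised squared rate up to an additive term that tends to zero, uniformly in the number of hypotheses.

Let $N$ be a Poisson process on $[0,1]$ with intensity $\lambda$ with respect to $L\,dt$, where $L>0$ is known, and let $P_\lambda$ be its law. Given a known baseline $\lambda_0>0$ and a set of heights $\mathcal D\subset(-\lambda_0,\infty)\setminus\{0\}$, put
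$$\mathcal S=\{\lambda_0+\delta\mathbb 1_{(\tau,1]}:\ \delta\in\mathcal D,\ \tau\in(0,1)\},\qquad \overline{\mathcal S}=\mathcal S\cup\{\lambda_0\}.$$
The constant intensity is assigned $\tau=1$ and $\delta=0$. For $R>\lambda_0$ and $0\le\Delta<\lambda_0\wedge(R-\lambda_0)$, we write $\mathcal S_\Delta$ for the class whose heights satisfy $\lambda_0+\delta\le R$ and $|\delta|\ge\Delta$. Thus $\mathcal S_0$ contains all the one-jump intensities bounded by $R$.

For an integer $M\ge1$, the collection $\mathcal H_M$ consists of the hypotheses $H_k=\{\lambda\in\overline{\mathcal S}:\tau\ge k/M\}$, $1\le k\le M$. The $\mathbb L_2$ distance from $\lambda$ to $H_k$ is $|\delta|\sqrt{(k/M-\tau)_+}$, and $\mathcal F_r(\lambda)$ denotes the set of hypotheses at distance at least $r$ from $\lambda$. A multiple test is a data-dependent set $\mathcal R\subset\mathcal H_M$ of rejected hypotheses. The criteria of [Fromont et al., 2016] are
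$$\mathrm{FWER}(\mathcal R)=\sup_{\lambda\in\overline{\mathcal S}}P_\lambda(\exists k:\ \lambda\in H_k,\ H_k\in\mathcal R),$$
$$\mathrm{FWSR}_\beta(\mathcal R,\mathcal S)=\inf\Big\{r>0:\ \inf_{\lambda\in\mathcal S}P_\lambda(\mathcal F_r(\lambda)\subset\mathcal R)\ge1-\beta\Big\}.$$
The minimax family-wise separation rate $\mathrm{mFWSR}_{\alpha,\beta}(\mathcal S)$ is the infimum of the second quantity over the multiple tests with $\mathrm{FWER}\le\alpha$.

Proposition 2 and Theorems 2 and 3 of [Fromont et al., n.d.] show that, for $\alpha+\beta<1/2$, all $M$ and large $L$,
$$\log\log L\le\frac L{\lambda_0}\,\mathrm{mFWSR}_{\alpha,\beta}(\mathcal S_0)^2\le C(\alpha,\beta,\lambda_0,R)\log\log L.\tag{1}$$
Their Theorems 1 and 4 give the rate $L^{-1/2}$ when the height is known or bounded away from zero. We prove that for fixed $\lambda_0$, $R$ and $\alpha+\beta<1$, as $L\to\infty$ and uniformly in $M$,
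$$\frac L{\lambda_0}\,\mathrm{mFWSR}_{\alpha,\beta}(\mathcal S_0)^2=2\log\log L+2z\sqrt{2\log\log L}+\log\log\log L+z^2+C_\alpha+o(1).\tag{2}$$
The constants are
$$z=\Phi^{-1}\Big(1-\frac\beta{1-\alpha}\Big),\qquad C_\alpha=2m_\alpha-4\gamma-\log\pi,\qquad m_\alpha=E[\mathcal X\mid\mathcal X\le q_{1-\alpha}].\tag{3}$$
Here $\Phi$ is the standard normal distribution function, with density $\varphi$, and $\gamma$ is Euler's constant. The variable $\mathcal X$ has the Landau law, that is, the totally skewed 1-stable law with $Ee^{-p\mathcal X}=p^p$ for $p>0$. It has a positive continuous density on $\mathbb R$, and $q_{1-\alpha}$ is its $(1-\alpha)$-quantile. We also obtain the expansion over $\mathcal S_\Delta$ when $\Delta\to0$ at any speed.

The case $M=1$ is the detection problem, whose order was found in [Fromont et al., 2022]. The sharpest related minimax result we know of concerns a Gaussian sequence of length $n$. There, [Verzelen et al., 2023] show that the detection threshold is equivalent to $\sqrt{2\log\log n}$ and that localisation becomes parametric above it. This corresponds to the first term of (2). We know of no earlier determination of the other terms, even for $M=1$ or for Gaussian data. The triple logarithm appears in [Darling and Erdős, 1956], but there it describes the null law of one particular statistic.

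The lower bound in (2) comes from a mixture over the scale of $1-\tau$. For orthogonal Gaussian signals, such average likelihood ratios are known to have 1-stable limits and to lead to errors of the form $(1-\alpha)\Phi(\cdot)$; see [Burnashev and Begmatov, 1990], [Ingster and Suslina, 2003] and [Golubev and Pouet, 2019]. Our signals form a strongly correlated continuum. We handle this by changing measure and separating a Gaussian variable from a local Brownian functional, in the spirit of [Siegmund and Yakir, 2000]. For the upper bound, we turn the resulting detection test into a multiple test at no cost at the precision of (2).

Section 2 gives a simple non asymptotic procedure that needs no information on the height. Section 3 contains the main result, which is asymptotic. Section 4 applies it to confidence bounds, and the proofs are in Section 5.

## 2 A non asymptotic multiple test adapting to the change height

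Throughout, $n=\lambda_0L$ and $\theta=\delta/\lambda_0$. For $\vartheta>-1$ and $0\le a\le b\le1$, put
$$\ell_\vartheta(a,b)=N(a,b]\log(1+\vartheta)-\vartheta n(b-a),\qquad S_\vartheta(b)=\sup_{0\le a\le b}\ell_\vartheta(a,b),\qquad\bar\vartheta=\frac{|\vartheta|}{1+\vartheta_+}.$$
Both of our procedures rely on the following martingale bounds.

**Lemma 1.** *Let $\lambda\in\overline{\mathcal S}$, $\vartheta\in(-1,\infty)\setminus\{0\}$ and $h>0$.*

*(i) For $0\le a_0\le b\le1$,*
$$P_\lambda\Big(\sup_{a_0\le a\le b}\ell_\vartheta(a,b)\ge h\Big)\le\exp\big(-h+|\vartheta\theta|\,n\,(b-(a_0\vee\tau))_+\big).$$

*(ii) If $\theta/\vartheta\ge1$, $a\ge\tau$ and $w>0$, then*
$$P_\lambda\big(\exists b\in[a+w,1]:\ \ell_\vartheta(a,b)<h\big)\le\exp\Big(-\tfrac18\big(\bar\vartheta\sqrt{nw}-\sqrt{2h}\big)_+^2\Big).$$

Fix $\eta\in(0,1]$. For $j\ge1$, define two heights and a threshold by
$$1+\vartheta_j^\pm=\big(1-(1+\eta)^{-j}\big)^{\mp1},\qquad h_j=\log\frac{2(j+1)^{1+\eta}}{\alpha\eta}.$$
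Spreading the level over a geometric grid in this way is a classical device; see [Howard et al., 2021]. Let $\phi_{1,k}=1$ if $S_{\vartheta_j^\pm}(k/M)\ge h_j$ for some $j$ and some sign, and $\phi_{1,k}=0$ otherwise. As in [Fromont et al., n.d.], we combine the single tests by the closure principle of [Marcus et al., 1976]:
$$\mathcal R_1=\{H_k:\ \phi_{1,k'}=1\text{ for all }k'\ge k\}.$$

**Theorem 1** (Non asymptotic upper bound). *Let $\alpha,\beta\in(0,1)$. For all $L>0$, $M\ge1$ and $\mathcal D$, one has $\mathrm{FWER}(\mathcal R_1)\le\alpha$ and $\mathrm{FWSR}_\beta(\mathcal R_1,\mathcal S)\le\sup_{\delta\in\mathcal D}r(\delta)$, where*
$$r(\delta)=(1+\eta)\frac{\lambda_0+\delta_+}{\sqrt{\lambda_0L}}\Big(\sqrt{2h_{j(\delta)}}+\sqrt{8\log(1/\beta)}\Big),\qquad j(\delta)=1\vee\left\lceil\frac{\log\big(\frac{\lambda_0+\delta_+}{|\delta|}\wedge\sqrt{\lambda_0L}\big)}{\log(1+\eta)}\right\rceil.$$

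The test $\mathcal R_1$ does not depend on $\mathcal D$. It therefore attains the orders in all four theorems of [Fromont et al., n.d.] at once, without being told the height or a lower bound on it.

## 3 Exact minimax rate for localising a jump with an unknown change height

Fix $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$, $\lambda_0>0$ and $R>\lambda_0$. With the constants (3), define
$$J=\log\min\Big(\lambda_0L,\frac{\lambda_0^2}{\Delta^2}\Big),\qquad\rho_*=z+\sqrt{2\log J+\log\log J+C_\alpha},$$
where $J=\log(\lambda_0L)$ if $\Delta=0$.

**Proposition 1** (Minimax lower bound). *For every $\omega<0$ there is $J_0=J_0(\alpha,\beta,R/\lambda_0,\omega)$ such that, for all $L,\Delta$ with $J\ge J_0$ and all $M\ge1$,*
$$\frac L{\lambda_0}\,\mathrm{mFWSR}_{\alpha,\beta}(\mathcal S_\Delta)^2\ge\rho_*^2+\omega.$$

To match this bound, take $\omega>0$ and $\rho=(\rho_*^2+\omega)^{1/2}$. The procedure has three steps.

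*Finding the order of magnitude of the height.* Let $\Theta=\{\pm\frac12e^{-j/\rho}:\ j=0,\dots,\lceil\rho J/2\rceil\}$. Call $\vartheta\in\Theta$ *extreme* if $|\vartheta|\ge e^{-\rho}$ or $|\vartheta|\le e^{\rho-J/2}$. Set $h(\vartheta)=\rho$ for extreme $\vartheta$, and $h(\vartheta)=\log J+3\log\rho$ otherwise. Define the events
$$A_\vartheta=\Big\{\sup\{\ell_\vartheta(a,1):\ a\in[0,1],\ \vartheta^2n(1-a)\le4\rho^2\}\ge h(\vartheta)\Big\},\qquad A=\bigcup_{\vartheta\in\Theta}A_\vartheta.$$
On $A$, let $\hat\vartheta$ be the largest $|\vartheta|$ for which $A_\vartheta$ occurs.

*Localising with a low threshold.* On $A$, put $\hat\Theta=\{\vartheta\in\Theta:|\log(|\vartheta|/\hat\vartheta)|\le\rho\}$. Let $\phi_{2,k}$ be the indicator of $\{\max_{\vartheta\in\hat\Theta}S_\vartheta(k/M)\ge\rho\}$.

*Spending the level.* Let $I=[\rho,J]$, with length $|I|$, and
$$Z(v)=\frac{N[1-v/n,1]-v}{\sqrt v},\qquad T=\frac{\rho e^{-\rho^2/2}}{|I|}\int_I\cosh\big(\rho Z(e^s)\big)\,ds.$$
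Let $c$ be the $(1-\alpha+\rho^{-3/2})$-quantile of $T$ under $P_{\lambda_0}$. The multiple test is
$$\mathcal R_2=\begin{cases}\{H_k:\ \phi_{2,k'}=1\text{ for all }k'\ge k\}&\text{on }A,\\ \mathcal H_M&\text{on }A^c\cap\{T>c\},\\ \varnothing&\text{on }A^c\cap\{T\le c\}.\end{cases}$$

**Theorem 2** (Minimax upper bound and exact rate). *Let $\alpha+\beta<1$ and $R>\lambda_0>0$. For every $\omega>0$ there is $J_0=J_0(\alpha,\beta,R/\lambda_0,\omega)$ such that, for all $L,\Delta$ with $J\ge J_0$ and all $M\ge1$,*
$$\mathrm{FWER}(\mathcal R_2)\le\alpha\qquad\text{and}\qquad\frac L{\lambda_0}\,\mathrm{FWSR}_\beta(\mathcal R_2,\mathcal S_\Delta)^2\le\rho_*^2+\omega.$$
*Together with Proposition 1, this gives*
$$\sup_{M\ge1}\left|\frac L{\lambda_0}\,\mathrm{mFWSR}_{\alpha,\beta}(\mathcal S_\Delta)^2-\Big(z+\sqrt{2\log J+\log\log J+C_\alpha}\Big)^2\right|\longrightarrow0\quad\text{as }J\to\infty.\tag{4}$$

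Taking $\Delta=0$ and expanding the square gives (2). None of its terms depends on $R$ or $M$. In particular, the squared rates of localisation and of detection differ by $o(1/L)$, whereas (1) only shows that their ratio is bounded.

Formula (4) also gives the value of knowing a lower bound on the height. For instance, if $\Delta=L^{-a}$ with $0<a\le1/2$, the right-hand side of (2) changes only by the constant $2\log(2a)$.

*Remark.* The third step may reject every hypothesis on evidence that says nothing about the location. Its purpose is to turn the permitted error $\alpha$ into power. The proof shows that without this step the FWER tends to zero, and the probability of missing a hypothesis at distance $\rho\sqrt{\lambda_0/L}$ or more is at most $\beta/(1-\alpha)+o(1)$. The threshold $J_0$ is not explicit, so for a given $L$ it is Theorem 1 that provides a usable guarantee.

## 4 Links with confidence bounds for the jump location

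By Lemma 7 of [Fromont et al., n.d.], no confidence interval of fixed length smaller than one has coverage above $1/2$ over $\overline{\mathcal S}_0$. The question becomes non-trivial when accuracy is measured in units of $\delta^{-2}$. Let $\mathcal E_{\alpha,\beta}(\mathcal S_\Delta)$ be the infimum of the numbers $d>0$ for which some statistic $\hat\tau$ satisfies
$$\inf_{\lambda\in\overline{\mathcal S}_\Delta}P_\lambda(\tau\le\hat\tau)\ge1-\alpha,\qquad\inf_{\lambda\in\mathcal S_\Delta}P_\lambda\big(\hat\tau\le\tau+d/\delta^2\big)\ge1-\beta.\tag{5}$$

**Corollary 1.** *For fixed $\alpha+\beta<1$ and $R>\lambda_0>0$, one has $\frac L{\lambda_0}\mathcal E_{\alpha,\beta}(\mathcal S_\Delta)=\rho_*^2+o(1)$ as $J\to\infty$.*

## 5 Proofs

### 5.1 Proofs of Section 2

*Proof of Lemma 1.* (i) We have $E_\lambda e^{\ell_\vartheta(a,b)}=\exp(\vartheta\theta n(b-(a\vee\tau))_+)$. As $a$ decreases from $b$, the ratio of $e^{\ell_\vartheta(a,b)}$ to this mean is a positive martingale. The maximal inequality gives the claim.

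(ii) For $p\in[0,1]$, we have $E_\lambda e^{-p\ell_\vartheta(a,b)}=e^{-n(b-a)\chi}$, where
$$\chi=(1+\theta)\big(1-(1+\vartheta)^{-p}\big)-p\vartheta\ \ge\ 1+(1-p)\vartheta-(1+\vartheta)^{1-p}\ \ge\ \tfrac12p(1-p)\bar\vartheta^2.$$
The first inequality uses $(\theta-\vartheta)(1-(1+\vartheta)^{-p})\ge0$, and the second is Taylor's formula. Put $\nu=\bar\vartheta\sqrt{nw}$. The maximal inequality for the martingale $b\mapsto\exp(-p\ell_\vartheta(a,b)+n(b-a)\chi)$ bounds the probability by $\exp(ph-p(1-p)\nu^2/2)$.

We may assume $\nu>\sqrt{2h}$ and take $p=1/2-h/\nu^2$. The bound becomes $\exp(-(\nu/2-h/\nu)^2/2)$, and $\nu/2-h/\nu\ge(\nu-\sqrt{2h})/2$. ∎

*Proof of Theorem 1.* A true hypothesis is rejected only if $\lfloor\tau M\rfloor\ge1$ and $\phi_{1,\lfloor\tau M\rfloor}=1$. By Lemma 1(i), this has probability at most $2\sum_je^{-h_j}\le\alpha$.

Now let $\lambda\in\mathcal S$, $j=j(\delta)$ and $w=r(\delta)^2/\delta^2$. Then $\mathcal F_{r(\delta)}(\lambda)=\{H_k:k/M\ge\tau+w\}$ and
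$$\bar\theta\sqrt{nw}=(1+\eta)\big(\sqrt{2h_j}+\sqrt{8\log(1/\beta)}\big)>1.$$
If $\bar\theta<n^{-1/2}$, then $w>1$ and there is nothing to reject. Otherwise, let $\vartheta=\vartheta_j^\pm$ have the sign of $\theta$. Then $\bar\vartheta=(1+\eta)^{-j}\in[\bar\theta/(1+\eta),\bar\theta]$, so $\theta/\vartheta\ge1$. By Lemma 1(ii) with $a=\tau$, with probability at least $1-\beta$ we have $\phi_{1,k}=1$ for all $k/M\ge\tau+w$. ∎

### 5.2 The average likelihood ratio

From now on, $\omega$ is a fixed real number, $\rho=(\rho_*^2+\omega)^{1/2}$ and $J\to\infty$. Inequalities are asserted for large $J$, and all estimates are uniform in $L$, $\Delta$, $M$ and $\lambda$. The letter $\varepsilon$ denotes a positive deterministic quantity which is $O(\rho^{-k})$ for every $k$, and which may change at each occurrence.

To each $\lambda$ we attach $u=n(1-\tau)$, $\mu=|\theta|\sqrt u$ and $\sigma=\operatorname{sgn}\theta$, with $\sigma=1$ for $\lambda=\lambda_0$. The distance from $\lambda$ to $H_M=\{\lambda_0\}$ is $\mu\sqrt{\lambda_0/L}$.

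Define $t$, $x$ and $D$ by
$$\rho t-\frac{\rho^2}2=\log(2\rho|I|),\qquad x=\rho-t,\qquad D=m_\alpha+\log\varphi(z)-2\gamma-\log2.$$
We have $(\rho-z)^2=2\log J+\log\log J+C_\alpha+\omega+o(1)$ and $\log\rho=\frac12\log(2\log J)+o(1)$. Hence
$$\rho(x-z)=\tfrac12(\rho-z)^2-\tfrac12z^2-\log(2\rho|I|)=D+\tfrac\omega2+o(1).\tag{6}$$
In particular $x\to z$ and $|I|=\exp(\rho^2/2+O(\rho))$.

Let $(U_s)_{s\in\mathbb R}$ be the continuous centred Gaussian process with covariance $e^{-|s-s'|/2}$. The Gaussian counterpart of $T$ is
$$G(\mu,s_0)=\frac{\rho e^{-\rho^2/2}}{|I|}\int_I\cosh\big(\rho U_s+\rho\mu e^{-|s-s_0|/2}\big)\,ds.$$
Write $G_0$ for its value at $\mu=0$, so that $EG_0=\rho$. Tilting the law of $U$ by $e^{\pm\rho U_{s_0}-\rho^2/2}$ adds the mean $\pm\rho e^{-|s-s_0|/2}$. By symmetry, it follows that for bounded measurable $\Psi$,
$$E[G_0\Psi(G_0)]=\frac\rho{|I|}\int_IE\Psi\big(G(\rho,s_0)\big)\,ds_0.\tag{7}$$

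**Lemma 2** (Gaussian approximation). *If $\mu\le2\rho$, then $N\sim P_\lambda$ and $U$ can be built on one space so that, with probability at least $1-\varepsilon$,*
$$\sup_{s\in I}\big|\sigma Z(e^s)-U_s-\mu e^{-|s-s_0|/2}\big|\le\varepsilon\qquad\text{and}\qquad e^{-\varepsilon}\le T/G(\mu,s_0)\le e^\varepsilon.$$
*Here $s_0=\log u$, and $s_0$ is arbitrary if $\lambda=\lambda_0$.*

*Proof.* We use the Komlós–Major–Tusnády theorem in the form of [Kurtz, 1978, Lemma 3.1]. It provides a unit rate Poisson process $\Pi$ and a Brownian motion $W$ such that $\sup_{w\ge0}|\Pi(w)-w-W(w)|/\log(2\vee w)$ has a finite exponential moment.

On an interval of length $5k^{3/5}$, the oscillation of $W$ exceeds $yk^{1/3}$ with probability at most $4\exp(-y^2k^{1/15}/40)$. Summing over the ranges $v\in[k,k+1]$ shows that
$$K=\sup_{v\ge1}\ \sup_{|w-v|\le v^{3/5}}v^{-1/3}|\Pi(w)-w-W(v)|$$
is integrable.

Realise $N[1-v/n,1]$ as $\Pi(v+\theta(u\wedge v))$. For $v=e^s$ with $s\in I$, we have $\theta(u\wedge v)=\sigma\mu e^{-|s-s_0|/2}\sqrt v$, whose modulus is at most $2\rho\sqrt v\le v^{3/5}$. With $U_s=\sigma e^{-s/2}W(e^s)$, the supremum in the lemma is thus at most $Ke^{-\rho/6}$. Markov's inequality gives the first claim. The second follows because $\log\cosh$ is 1-Lipschitz. ∎

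Call $s_0$ *interior* if $[s_0-4,s_0+4]\subset I$. For such $s_0$, put
$$\zeta=U_{s_0}+\mu,\qquad Y_\mu=\frac{\rho e^{-\rho^2/2}}{2|I|}\int_{s_0-4}^{s_0+4}\exp\big(\rho U_s+\rho\mu e^{-|s-s_0|/2}\big)\,ds.$$
The variable $Y_\mu$ increases with $\mu$, and its law does not depend on $s_0$.

**Lemma 3** (Decomposition). *(i) If $\mu\le\rho/4$, then $E|G(\mu,s_0)-G_0|\le e^{-\rho^2/5}$ for every $s_0\in\mathbb R$.*

*(ii) If $s_0$ is interior, there is a copy $G_0'$ of $G_0$, independent of $(U_s)_{|s-s_0|\le4}$, such that $E|G(\mu,s_0)-G_0'-Y_\mu|\le e^{-\rho^2/5}$ for all $\mu\in[0,2\rho]$.*

*Proof.* Let $f_s=\rho\mu e^{-|s-s_0|/2}$, whose integral over $\mathbb R$ is $4\rho\mu$. We use $|\cosh(y+f)-\cosh y|\le fe^f\cosh y$ for $f\ge0$, and $E\cosh(\rho U_s)=e^{\rho^2/2}$. In case (i) these give the bound $\rho^3e^{\rho^2/4}/|I|$, which suffices.

In case (ii), $f_s\le2e^{-2}\rho^2<0.28\rho^2$ when $|s-s_0|>4$. On the remaining interval, $|\frac12e^{-\rho U_s-f_s}-\cosh(\rho U_s)|\le\cosh(\rho U_s)$. Therefore
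$$E|G(\mu,s_0)-G_0-Y_\mu|\le\frac\rho{|I|}\big(8\rho^2e^{0.28\rho^2}+8\big)=o(e^{-\rho^2/5}).$$

Let $U'$ be an independent copy of $U$ on $[s_0-4,s_0+4]$, and extend it by
$$U'_s=U_s+e^{-(|s-s_0|-4)/2}\big(U'_{s_0\pm4}-U_{s_0\pm4}\big),\qquad\pm(s-s_0)>4.$$
The residuals $U_s-e^{-(|s-s_0|-4)/2}U_{s_0\pm4}$ are uncorrelated with $(U_s)_{|s-s_0|\le4}$, hence independent of it. So $U'$ has the law of $U$ and is independent of $(U_s)_{|s-s_0|\le4}$. Let $G_0'$ be $G_0$ computed from $U'$.

The quantity $e^{-\rho^2/2}E|\cosh(\rho U_s)-\cosh(\rho U'_s)|$ is at most $2$. It is also $O(\rho e^{\rho^2/2-|s-s_0|/2})$, by the bound $|\cosh y-\cosh y'|\le|y-y'|(\cosh y+\cosh y')$ and the Cauchy–Schwarz inequality. Using the first estimate for $|s-s_0|\le2\rho^2$ and the second elsewhere gives $E|G_0-G_0'|=O(\rho^3/|I|)$. ∎

**Lemma 4** (The local term). *Let $\kappa=1+\gamma+\log2$ and $Q(w)=\rho\,[P(Y_\rho\le e^w)-\Phi(-x)]$.*

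*(i) For an absolute constant $C$ and all $w\in\mathbb R$, one has $|Q(w)|\le C(1+|w|)$. For each $w$, $Q(w)\to\varphi(z)(w-\kappa)$.*

*(ii) For every $\mu$, $P(Y_\mu>\rho^{-2},\ \zeta<t-\rho^{-1/2})\le\varepsilon$.*

*Proof.* The process $V_s=U_{s_0+s}-e^{-|s|/2}U_{s_0}$ is independent of $\zeta$. Comparing covariances, we can represent it through a two-sided Brownian motion $B$ as
$$\rho V_{v/\rho^2}=e^{-|v|/(2\rho^2)}B\big(\operatorname{sgn}(v)\rho^2(e^{|v|/\rho^2}-1)\big).$$
Only laws matter here, so we use the same $B$ for all $\rho$. The definition of $t$ and the substitution $s-s_0=v/\rho^2$ give $\log Y_\mu=F(\rho(\zeta-t))$, where
$$F(y)=y+\log\int_{-4\rho^2}^{4\rho^2}\exp\Big(\rho V_{v/\rho^2}-(\rho t+y)\big(1-e^{-|v|/(2\rho^2)}\big)\Big)\,dv.$$
The derivative $F'$ is a weighted average of $e^{-|v|/(2\rho^2)}$, so $e^{-2}\le F'\le1$.

Put $B^*=\sup_v(|B(v)|-|v|/140)$, which satisfies $P(B^*>b)\le4e^{-b/70}$. For $|v|\le4\rho^2$, the argument of $B$ above has modulus at most $14|v|$, so $|\rho V_{v/\rho^2}|\le B^*+|v|/10$. For fixed $y$ and large $\rho$, the term subtracted in the exponential lies between $|v|/5$ and $|v|$, and it converges to $|v|/2$. It follows that $|F(0)|\le B^*+3$, whence
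$$|F^{-1}(w)|\le e^2(|w|+B^*+3).\tag{8}$$
By dominated convergence, almost surely $F(y)\to y+\log\mathcal I$ for all $y$, where $\mathcal I=\int_{\mathbb R}e^{B(v)-|v|/2}dv$. Thus $F^{-1}(w)\to w-\log\mathcal I$ almost surely.

The identity of [Dufresne, 1990] states that $\int_0^\infty e^{B(v)-v/2}dv$ has the law of $2/\mathbf e$, with $\mathbf e$ standard exponential. So $\mathcal I$ has the law of $2(\mathbf e_1+\mathbf e_2)/(\mathbf e_1\mathbf e_2)$ for independent copies $\mathbf e_1,\mathbf e_2$, and
$$E\log\mathcal I=\log2+(1-\gamma)+2\gamma=\kappa.$$
Conditioning on $V$ gives $P(Y_\rho\le e^w)=E\Phi(-x+F^{-1}(w)/\rho)$. Part (i) now follows from (8), $x\to z$ and dominated convergence.

The event in (ii) forces $F^{-1}(-2\log\rho)<-\sqrt\rho$. By (8), this requires $B^*>e^{-2}\sqrt\rho-2\log\rho-3$, which has probability at most $\varepsilon$. ∎

**Lemma 5** (Stable limit). *Let $\xi_J=G_0-\rho\Phi(-x)$ and $\xi=\varphi(z)\,(\mathcal X+\log\varphi(z)-2\gamma-\log2)$.*

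*(i) $\xi_J$ converges in law to $\xi$.*

*(ii) On each bounded interval, the distribution function of $\xi_J$ is Lipschitz, uniformly for large $J$.*

*(iii) If $P(G_0\le c_J)=1-\alpha+o(1/\rho)$, then*
$$\frac1\rho E\big[G_0\mathbb 1_{G_0\le c_J}\big]=\beta-\frac{(1-\alpha)\varphi(z)\,\omega}{2\rho}+o(1/\rho).$$

*Proof.* (i) Let $\psi(p)=Ee^{-pG_0}$. The points of $I$ that are not interior have total length $8$. Hence (7) and Lemma 3(ii) give, uniformly for bounded $p\ge0$,
$$-\psi'(p)=\rho\,\psi(p)\,Ee^{-pY_\rho}+O(\rho e^{-\rho^2/5}).$$
Jensen's inequality gives $\psi(p)\ge e^{-p\rho}$, so the error remains $o(1)$ after division by $\psi(p)$. Moreover $Ee^{-vY_\rho}=P(Y_\rho\le\mathbf e/v)$ for an independent standard exponential $\mathbf e$. Integrating, and using Lemma 4(i) with dominated convergence, we get
$$\log Ee^{-p\xi_J}=-\int_0^pE\,Q(\log\mathbf e-\log v)\,dv+o(1)\longrightarrow\varphi(z)\int_0^p(\gamma+\log v+\kappa)\,dv.$$
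The limit equals $\varphi(z)\,p\,(\log p+2\gamma+\log2)=\log Ee^{-p\xi}$.

The laws of $\xi_J$ tilted by $e^{-\xi_J}$ therefore have moment generating functions converging near zero, and so they converge weakly to the tilted law of $\xi$. Hence $Eg(\xi_J)\to Eg(\xi)$ for continuous compactly supported $g$, which proves (i).

(ii) The variable $G_0$ is a continuous convex function of $U\in C(I)$, and Gaussian measures are log-concave [Borell, 1974]. So $y\mapsto\log P(\xi_J\le y)$ is concave. By (i), these functions are eventually uniformly bounded on each bounded interval. Concave functions uniformly bounded on $[-K-1,K+1]$ are uniformly Lipschitz on $[-K,K]$, and so are their exponentials.

(iii) By (i), $q_J=c_J-\rho\Phi(-x)$ converges to the $(1-\alpha)$-quantile $q$ of $\xi$. Since $Ee^{-\xi_J}$ is bounded, the variables $\xi_J\mathbb 1_{\xi_J\le q_J}$ are uniformly integrable. Their means tend to $E[\xi\mathbb 1_{\xi\le q}]=(1-\alpha)\varphi(z)D$. The quantity to be computed is thus
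$$(1-\alpha)\Big(\Phi(-x)+\frac{\varphi(z)D}\rho\Big)+o(1/\rho).$$
Finally, (6) gives $\Phi(-x)=\frac\beta{1-\alpha}-\varphi(z)\frac{D+\omega/2}\rho+o(1/\rho)$. ∎

### 5.3 Proof of Proposition 1

Here $\omega<0$. Draw $s$ uniformly from $I$ and an independent uniform sign, and take $u=e^s$ and $\theta=\pm\rho e^{-s/2}$. Almost surely $u<n$ and $\Delta/\lambda_0\le|\theta|\le\rho e^{-\rho/2}$. These intensities therefore belong to $\mathcal S_\Delta$, and they lie at distance $r=\rho\sqrt{\lambda_0/L}$ from $H_M$. Their log-likelihood ratios with respect to $P_{\lambda_0}$ are
$$\sqrt u\,Z(u)\log(1+\theta)-u\big(\theta-\log(1+\theta)\big)=\pm\rho Z(u)-\frac{\rho^2}2+O\big(\rho^2(|Z(u)|+\rho)e^{-\rho/2}\big).\tag{9}$$

Apply Lemma 2 under $P_{\lambda_0}$. The supremum of $|U|$ over a unit interval has Gaussian tails, so a union bound gives $P(\sup_I|U_s|>\rho^2)\le\varepsilon$. By (9), the likelihood ratio $\bar{\mathsf L}$ of the mixture satisfies $\rho\bar{\mathsf L}\ge e^{-\varepsilon}G_0$ on an event $\Omega$ of probability at least $1-\varepsilon$.

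Let $\mathrm{FWER}(\mathcal R)\le\alpha$. The event $\Omega'=\Omega\cap\{H_M\notin\mathcal R\}$ has probability at least $1-\alpha-\varepsilon$. By Lemma 5(i) and (ii), we can choose $c_J$, not depending on $\mathcal R$, such that $P(G_0\le c_J)$ equals this last number. Among the events of at least that probability, $\{G_0\le c_J\}$ minimises the integral of $G_0$. The prior average of $P_\lambda(H_M\notin\mathcal R)$ is therefore at least
$$E[\bar{\mathsf L}\mathbb 1_{\Omega'}]\ge\frac{e^{-\varepsilon}}\rho E\big[G_0\mathbb 1_{G_0\le c_J}\big]>\beta,$$
by Lemma 5(iii). Hence $\mathrm{FWSR}_\beta(\mathcal R,\mathcal S_\Delta)\ge r$. ∎

### 5.4 Proof of Theorem 2

Here $\omega>0$ and $r=\rho\sqrt{\lambda_0/L}$. Call $\lambda\in\overline{\mathcal S}_\Delta$

- *weak* if $\mu<\rho/4$;
- *critical* if $\rho/4\le\mu\le2\rho$ and $s_0=\log u$ is interior;
- *strong* otherwise.

We begin with the first two steps of the procedure.

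**Lemma 6** (Scan and localisation). *(i) If $\lambda$ is strong, then $P_\lambda(A^c)\le\varepsilon$.*

*(ii) If $\lambda$ is critical, then $\sigma Z(u)<t+\rho^{-1/2}$ almost surely on $A^c$.*

*(iii) For every $\lambda$, the probability that $A$ occurs and $\mathcal R_2$ either rejects a true hypothesis or misses an element of $\mathcal F_r(\lambda)$ is $O(\rho^{-2})$.*

*Proof.* If $\lambda$ is not weak, then $|\theta|\ge n^{-1/2}\vee(\Delta/\lambda_0)=e^{-J/2}$. In that case, let $\theta^\circ$ be the element of $\Theta$ of largest modulus such that $\theta/\theta^\circ\ge1$. It satisfies $|\theta^\circ|\ge e^{-1/\rho}(|\theta|\wedge\frac12)$. With $K_R=4R/\lambda_0$, this yields
$$|\theta|\ge|\theta^\circ|\ge\overline{\theta^\circ}\ge|\theta|/K_R.\tag{10}$$

(i) We show that $P_\lambda(A_{\theta^\circ}^c)\le\varepsilon$. Define $w$ by $nw=u\wedge(4\rho^2/\theta^2)$. The point $a=1-w\ge\tau$ is allowed in the definition of $A_{\theta^\circ}$. We apply Lemma 1(ii), noting that $\overline{\theta^\circ}\sqrt{nw}=(\mu\wedge2\rho)\,\overline{\theta^\circ}/|\theta|$.

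If $\theta^\circ$ is extreme, this quantity is at least $\rho/(4K_R)$, while $\sqrt{2h(\theta^\circ)}=\sqrt{2\rho}$. The claim follows.

If $\theta^\circ$ is not extreme, then $e^{\rho-J/2}\le|\theta|\le2e^{-\rho}$ and $\overline{\theta^\circ}/|\theta|\to1$. If we had $\mu\le2\rho$, then $\log u=2\log(\mu/|\theta|)$ would be interior and $\lambda$ would be critical. So $\mu>2\rho$ and $\overline{\theta^\circ}\sqrt{nw}\sim2\rho$, while $\sqrt{2h(\theta^\circ)}\sim\rho$. The claim follows again.

(ii) Put $t'=t+\rho^{-1/2}$. Since $e^\rho\le u\le e^J$, some $\vartheta\in\Theta$ of sign $\sigma$ satisfies $y:=|\vartheta|\sqrt u\in[e^{-1/\rho}t',t']$. The point $a=\tau$ is allowed in the definition of $A_\vartheta$. If $\sigma Z(u)\ge t'$, then almost surely
$$\ell_\vartheta(\tau,1)\ge t'\sqrt u\,|\log(1+\vartheta)|-u\big(\vartheta-\log(1+\vartheta)\big)=t'y-\frac{y^2}2+o(1)\ge\frac{t'^2}2-1.$$
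Now $t^2/2\ge\rho t-\rho^2/2\ge\log J$. The right-hand side is thus at least $\log J+t\rho^{-1/2}-1\ge h(\vartheta)$, and $A$ occurs.

(iii) The grid has $O(\rho J)$ elements, of which $O(\rho^2)$ are extreme. Hence $\sum_\Theta e^{-h(\vartheta)}=O(\rho^{-2})$. By Lemma 1(i),
$$P_\lambda(A_\vartheta)\le\exp\big(-h(\vartheta)+|\vartheta\theta|\,(u\wedge4\rho^2\vartheta^{-2})\big).\tag{11}$$
This settles the case $\lambda=\lambda_0$.

Let $\lambda\ne\lambda_0$. The second term of the exponent in (11) is at most $4\rho^2e^{-\rho/2}\le1$ in two situations: when $|\vartheta|>e^{\rho/2}|\theta|$, and when $|\vartheta|<e^{-\rho/2}|\theta|$ and $\mu\le2\rho$. If instead $\mu>2\rho$, the proof of (i) and (10) show that $\hat\vartheta\ge|\theta|/K_R$ with probability at least $1-\varepsilon$. In all cases,
$$P_\lambda\big(A,\ |\log(\hat\vartheta/|\theta|)|>\rho/2\big)=O(\rho^{-2}).$$

Work on $A$, outside this event. Then $\hat\Theta$ lies in the deterministic set $\{\vartheta\in\Theta:|\log|\vartheta/\theta||\le3\rho/2\}$, which has $O(\rho^2)$ elements. Rejecting a true hypothesis requires $S_\vartheta(\lfloor\tau M\rfloor/M)\ge\rho$ for one of them. By Lemma 1(i), this has probability $O(\rho^2e^{-\rho})$.

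If $\mathcal F_r(\lambda)\ne\varnothing$, then $\mu\ge\rho$, and (10) gives $\theta^\circ\in\hat\Theta$. Missing an element of $\mathcal F_r(\lambda)$ then requires $\ell_{\theta^\circ}(\tau,b)<\rho$ for some $b\ge\tau+\rho^2/(n\theta^2)$. By Lemma 1(ii) and (10), this has probability at most $\exp(-(\rho/K_R-\sqrt{2\rho})^2/8)\le\varepsilon$. ∎

*Proof of Theorem 2.* By Lemma 2 under $P_{\lambda_0}$ and Lemma 5(i), the number $c-\rho\Phi(-x)$ stays bounded. In particular $c=O(\rho)$, so the multiplicative errors of Lemma 2 move the threshold by at most $\varepsilon$. The definition of $c$ and Lemma 5(ii) then give
$$\big|P(G_0>c+y)-(\alpha-\rho^{-3/2})\big|\le O(|y|)+\varepsilon\qquad\text{for }|y|\le1.\tag{12}$$
Put $\alpha'=P(G_0>c-2\rho^{-2})=\alpha-\rho^{-3/2}+O(\rho^{-2})$.

*Control of the FWER.* We claim that for every $\lambda\in\overline{\mathcal S}_\Delta$,
$$P_\lambda(A^c,\ T>c)\le\alpha'+\varepsilon.\tag{13}$$
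For strong $\lambda$ this is Lemma 6(i). For weak $\lambda$ it follows from Lemma 2, Lemma 3(i) and Markov's inequality.

Let $\lambda$ be critical. By Lemmas 2, 3(ii) and 6(ii), outside an event of probability $\varepsilon$, the event in (13) implies
$$\zeta<t+2\rho^{-1/2}\qquad\text{and}\qquad G_0'+Y_\mu>c-\rho^{-2}.$$
The second inequality requires $G_0'>c-2\rho^{-2}$ or $Y_\mu>\rho^{-2}$. Put $y=t+2\rho^{-1/2}-\mu$. The independence of $G_0'$ and $\zeta$, together with Lemma 4(ii), yields
$$P_\lambda(A^c,\ T>c)\le\alpha'\Phi(y)+\big[\Phi(y)-\Phi(y-3\rho^{-1/2})\big]+\varepsilon.$$
If $y>\rho^{1/4}$, the bracket is at most $\varepsilon$. If $y\le\rho^{1/4}$, the bound $\varphi(v)/(1-\Phi(v))\le1+v_+$ shows that it is at most
$$(1-\Phi(y))\Big(e^{3\rho^{-1/2}(1+\rho^{1/4})}-1\Big)\le\alpha'(1-\Phi(y)).$$
This proves (13). Adding the bound of Lemma 6(iii), we obtain
$$\mathrm{FWER}(\mathcal R_2)\le\alpha-\rho^{-3/2}+O(\rho^{-2})\le\alpha.$$

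*Control of the FWSR.* We may assume $\mathcal F_r(\lambda)\ne\varnothing$, so that $\mu\ge\rho$. By Lemma 6(iii),
$$P_\lambda(\mathcal F_r(\lambda)\not\subset\mathcal R_2)\le P_\lambda(A^c,\ T\le c)+O(\rho^{-2}).$$
For strong $\lambda$, this tends to zero. For critical $\lambda$, Lemmas 2 and 3(ii) and the inequality $Y_\mu\ge Y_\rho$ give
$$P_\lambda(T\le c)\le P(G_0'+Y_\rho\le c+\varepsilon)+\varepsilon.$$
The law of $G_0'+Y_\rho$ is the same at all interior points. By Lemma 3(ii) again, the right-hand side is at most $P(G(\rho,s)\le c+\varepsilon)+\varepsilon$ for every interior $s$. Averaging over $s$ and applying (7), we get
$$P_\lambda(T\le c)\le\frac1\rho E\big[G_0\mathbb 1_{G_0\le c+\varepsilon}\big]+\varepsilon=\beta-\frac{(1-\alpha)\varphi(z)\,\omega}{2\rho}+o(1/\rho),$$
where the equality uses (12) and Lemma 5(iii). Since $\omega>0$, we conclude that $P_\lambda(\mathcal F_r(\lambda)\not\subset\mathcal R_2)\le\beta$ for all $\lambda\in\mathcal S_\Delta$ once $J$ is large.

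Finally, (4) follows because $|\omega|$ can be taken arbitrarily small, both here and in Proposition 1. ∎

### 5.5 Proof of Corollary 1

We adapt the correspondence between multiple tests and confidence sets in Lemmas 5 and 6 of [Fromont et al., n.d.]. If $\hat\tau$ satisfies (5), then $\{H_k:k/M>\hat\tau\}$ has FWER at most $\alpha$ and FWSR at most $\sqrt d$.

Conversely, let $\mathrm{FWER}(\mathcal R)\le\alpha$ and $r>\mathrm{FWSR}_\beta(\mathcal R,\mathcal S_\Delta)$. Put $\hat\tau=\min\{k/M:H_k\in\mathcal R\}$, with $\hat\tau=1$ if $\mathcal R$ is empty. If $\hat\tau<\tau$, a true hypothesis has been rejected. If $\mathcal F_r(\lambda)\subset\mathcal R$, then $\hat\tau\le\tau+r^2/\delta^2+1/M$. Since $|\delta|\le R$, for every $M$ we have
$$\mathrm{mFWSR}_{\alpha,\beta}(\mathcal S_\Delta)^2\le\mathcal E_{\alpha,\beta}(\mathcal S_\Delta)\le\mathrm{mFWSR}_{\alpha,\beta}(\mathcal S_\Delta)^2+R^2/M.$$
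Take $M=\lceil L^2\rceil$ and apply (4). ∎

## References

[Borell, 1974] Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.*, 12:239–252.

[Burnashev and Begmatov, 1990] Burnashev, M. V. and Begmatov, I. A. (1990). On a problem of detecting a signal that leads to stable distributions. *Theory Probab. Appl.*, 35(3):556–560.

[Darling and Erdős, 1956] Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.*, 23:143–155.

[Dufresne, 1990] Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. *Scand. Actuar. J.*, 1990:39–79.

[Fromont et al., n.d.] Fromont, M., Grela, F., and Le Guével, R. Minimax multiple testing procedures for localising an abrupt change in a Poisson process with a known baseline intensity. Preprint.

[Fromont et al., 2022] Fromont, M., Grela, F., and Le Guével, R. (2022). Minimax and adaptive tests for detecting abrupt and possibly transitory changes in a Poisson process. arXiv:2106.04333.

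[Fromont et al., 2016] Fromont, M., Lerasle, M., and Reynaud-Bouret, P. (2016). Family-wise separation rates for multiple testing. *Ann. Statist.*, 44(6):2533–2563.

[Golubev and Pouet, 2019] Golubev, Y. and Pouet, C. (2019). Multi-level Bayes and MAP monotonicity testing. arXiv:1909.09517.

[Howard et al., 2021] Howard, S. R., Ramdas, A., McAuliffe, J., and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 49(2):1055–1080.

[Ingster and Suslina, 2003] Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

[Kurtz, 1978] Kurtz, T. G. (1978). Strong approximation theorems for density dependent Markov chains. *Stochastic Process. Appl.*, 6:223–240.

[Marcus et al., 1976] Marcus, R., Peritz, E., and Gabriel, K. (1976). On closed testing procedures with special reference to ordered analysis of variance. *Biometrika*, 63:655–660.

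[Siegmund and Yakir, 2000] Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli*, 6(2):191–213.

[Verzelen et al., 2023] Verzelen, N., Fromont, M., Lerasle, M., and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.*, 51(4):1586–1610. arXiv:2010.11470.
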